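\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\VV}{\mathbb V}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}

\begin{document}
\title{Exact asymptotics for the Lipschitz constant of random ReLU networks}
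\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lipschitz constant of a ReLU network at He initialization is known up to constant factors. We determine its exact asymptotics as the input dimension $d$ tends to infinity. For shallow networks of width $N$ with $N/d\to\alpha$, the Lipschitz constant divided by $\sqrt d$ converges to a constant $\kappa(\alpha)$. For networks of any fixed depth $L$ with $N/d\to\infty$, it converges to a constant $\kappa_L$. Both constants are given by explicit variational formulas of Parisi type over increasing sequences of $2\times2$ matrices. The proof treats an input and a direction of perturbation as a single spin configuration. For this purpose we establish a formula for the ground state of spherical perceptrons and spherical spin glasses with vector spins, without any convexity assumption.
\end{abstract}
\maketitle

\section{Introduction}

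The output of a neural network can react strongly to small, well-chosen changes of its input \cite{Sz}. For a network $\Phi:\RR^d\to\RR$, the strongest possible reaction is measured by
\[
\lip(\Phi):=\sup_{x\ne y}\frac{|\Phi(x)-\Phi(y)|}{\|x-y\|}.
\]
Geuchen, St\"oger, Telaar and Voigtlaender \cite{GSTV} studied this quantity for ReLU networks with Gaussian weights, width $N$ and $L$ hidden layers. They proved that it has order $\sqrt d$ for $L=1$, and obtained the same order up to a logarithm of the width for wide networks of fixed depth. For wide networks without biases, the order is now known to be $\sqrt{d\ln(eL)}$ \cite{DFGSV}.

At a fixed input, the gradient of a wide network has norm $(1+o(1))\sqrt d$ \cite[Proposition~6.6]{GSTV}. The ratio $\lip(\Phi)/\sqrt d$ is therefore the factor by which the worst input is more sensitive than a typical one. The existing upper bounds rest on covering and chaining arguments, which lose constant factors. They neither identify this ratio nor show that it converges. We do both, in the two regimes considered in \cite{GSTV}:
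\begin{enumerate}
\item For shallow networks, we find the limit of $\lip(\Phi)/\sqrt d$ as $d,N\to\infty$, for every limiting value of $N/d$ in $[0,\infty]$.
\item For networks of any fixed depth, we find the limit as $d\to\infty$ and $N/d\to\infty$. The width may exceed the dimension by an arbitrarily slowly growing factor.
\end{enumerate}
The biases are zero, as in the original He initialization \cite{He}. Gaussian biases in the first layer are also covered.

The Lipschitz constant is the supremum of $\langle\nabla\Phi(x),z\rangle$ over pairs of unit vectors $(x,z)$. We view it as the ground state energy of a spin glass in which two configurations are compared through a $2\times2$ matrix of inner products. Its covariance contains products of different entries of this matrix and is not convex, so the classical Parisi formulas do not apply. Our main tool, Theorem~\ref{thm:gs}, removes this obstacle.

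Section~\ref{sec:back} describes the model and the variational parameters, and Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} introduces a free energy, which we bound from above in Section~\ref{sec:upper} and from below in Section~\ref{sec:lower}. Section~\ref{sec:lip} deduces the results on networks.

\subsection{Related Work}

Besides \cite{GSTV,DFGSV}, upper bounds for the Lipschitz constant of random networks appear in \cite{BGW}. Remark~\ref{rem:compare} compares our results with the best previous ones.

The variational formula for spherical spin glasses was predicted by Crisanti and Sommers \cite{CrS} and proved by Talagrand \cite{Tal} and Chen \cite{Chen}. Its zero-temperature form is due to \cite{ChenSen,JT}. Versions for vector spins with convex covariance were obtained in \cite{Ko,AZ}. For non-convex models, Mourrat \cite{M1,M2} proved a one-sided bound by adding cascade-indexed external fields and examining a point of contact with a test function. Section~\ref{sec:upper} uses his method. Chen, Issa and Mourrat \cite{CIM} matched this bound for multi-species models with centered Ising spins, using a convexity property of the one-body term. Lemma~\ref{lem:initial} plays the corresponding role here.

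The Parisi functional of the spherical perceptron comes from physics \cite{GR}. Two recent preprints are closest to our general theorem. In \cite{OAI}, the free energy of the spherical perceptron is determined for bounded continuous potentials. Xie \cite{Xie} determines the injectivity threshold of a Gaussian ReLU layer, with a proof that also compares nearby dimensions and calibrates auxiliary fields. These works optimize over one vector. The Lipschitz constant requires two coupled vectors, an unbounded discontinuous potential and, for deep networks, a non-convex Gaussian model with a rough covariance.

Our lower bound follows the scheme of Aizenman, Sims and Starr \cite{ASS}. Both bounds depend on Panchenko's ultrametricity and synchronization theorems \cite{Pbook,Ppotts,Pvec}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For matrices, $\langle A,B\rangle=\tr(A^TB)$. The order $\preceq$ and the word ``increasing'' refer to the positive semidefinite order. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. Constants $C,c>0$ may change from line to line and depend on fixed parameters, but never on $d$ or $N$. An event holds with high probability if its probability tends to one.

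\section{Background}\label{sec:back}

\begin{assumption}\label{ass}
The network is
\[
\Phi=W^{(L)}\circ\relu\circ W^{(L-1)}\circ\dots\circ\relu\circ W^{(0)},
\]
where $W^{(0)}\in\RR^{N\times d}$, $W^{(1)},\dots,W^{(L-1)}\in\RR^{N\times N}$ and $W^{(L)}\in\RR^{1\times N}$. All entries are independent. Those of $W^{(L)}$ have law $\mathcal N(0,1)$, and all others have law $\mathcal N(0,2/N)$.
\end{assumption}

This is the normalization of \cite{GSTV}. Our formulas are infima over the following objects. The integer $k\ge1$ is fixed, and $k=2$ in the results on networks.

\begin{definition}
A \emph{profile} $\gamma$ consists of numbers $0=m_0<m_1<\cdots$, positive semidefinite $k\times k$ matrices $\Delta_0,\Delta_1,\dots$ with sum $I$, and a matrix $\chi$. In a \emph{finite} profile the indices end at some $K\ge0$, and $\chi\succ0$. In an \emph{infinite} profile $\chi=0$. We put
\[
Q_j:=\sum_{i\le j}\Delta_i,\qquad Z_j:=\chi+\sum_{i>j}m_i\Delta_i,
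\]
and require each $Z_j$ to be finite and positive definite. The \emph{entropy} of $\gamma$ is
\[
S(\gamma):=\frac12\tr(Z_0^{-1}\Delta_0)+\sum_{j\ge1}\frac1{2m_j}\ln\frac{\det Z_{j-1}}{\det Z_j}.
\]
\end{definition}

For $f:\RR^k\to\RR$ and a standard Gaussian vector $g\in\RR^k$, define
\[
T_m^\Delta f(y):=\frac1m\ln\EE\, e^{mf(y+\Delta^{1/2}g)},\qquad
M_\chi f(y):=\sup_{v}\Big\{f(y+v)-\frac12v^T\chi^{-1}v\Big\},
\]
with $T_0^\Delta f(y):=\EE f(y+\Delta^{1/2}g)$. These operators are monotone. If $f$ is $b$-Lipschitz, so are its images, and
\begin{equation}\label{eq:ops}
|T_m^\Delta f-f|\le b\sqrt{\tr\Delta}+\tfrac12mb^2\|\Delta\|,\qquad 0\le M_\chi f-f\le\tfrac12b^2\|\chi\|.
\end{equation}
For $q_A(y):=\frac12y^TA^{-1}y$, Gaussian integration gives
\begin{equation}\label{eq:quad}
T_m^\Delta(\pm q_A)=\pm q_{A\mp m\Delta}+\frac1{2m}\ln\frac{\det A}{\det(A\mp m\Delta)}
\qquad(m>0,\ A\succ0,\ A\mp m\Delta\succ0).
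\end{equation}

\section{Main results}\label{sec:main}

In both formulas below, $\theta$ is the angle between the input and the direction of perturbation.

\subsection{Shallow networks}

For $a\in\RR$ and $y\in\RR^2$, let
\[
u_\theta(a,y):=a\,\one_{y_1>0}\,(y_1\cos\theta+y_2\sin\theta).
\]

\begin{theorem}\label{thm:shallow}
Let $\Phi$ satisfy Assumption~\ref{ass} with $L=1$. If $d\to\infty$ and $N/d\to\alpha\in(0,\infty)$, then $\lip(\Phi)/\sqrt d$ converges in probability to
\[
\kappa(\alpha):=\sqrt{\frac2\alpha}\ \max_{\theta\in[0,\pi]}\ \inf_{\gamma\text{ finite}}
\Big\{\alpha\,\EE\big[T_{m_0}^{\Delta_0}\cdots T_{m_K}^{\Delta_K}M_\chi u_\theta(a,\cdot)\big](0)+S(\gamma)\Big\},
\]
where $a\sim\mathcal N(0,1)$.
\end{theorem}

The proof is in Section~\ref{sec:shallow}.

\subsection{Deep networks}

Let $\varrho(q):=\frac1\pi\big(\sqrt{1-q^2}+q(\pi-\arccos q)\big)$ be the arc-cosine kernel \cite{ChoSaul}, and let $\varrho_L$ be its $L$-fold iterate. For a $2\times2$ matrix of norm at most one, put
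\begin{equation}\label{eq:xi}
\xi_{L,\theta}\begin{pmatrix}q&t\\s&r\end{pmatrix}
:=\cos^2\theta\,\varrho_L(q)+\cos\theta\sin\theta\,\varrho_L'(q)(s+t)+\sin^2\theta\,\big(\varrho_L'(q)r+\varrho_L''(q)st\big).
\end{equation}
If $|q|=1$, then $s=t=0$ and we read $\varrho_L''(q)st$ as zero.

\begin{theorem}\label{thm:deep}
Let $\Phi$ satisfy Assumption~\ref{ass} with $L\ge1$ fixed. If $d\to\infty$ and $N/d\to\infty$, then $\lip(\Phi)/\sqrt d$ converges in probability to
\[
\kappa_L:=\max_{\theta\in[0,\pi]}\ \inf_{\gamma\text{ infinite}}
\Big\{\frac12\sum_{j\ge1}m_j\big(\xi_{L,\theta}(Q_j)-\xi_{L,\theta}(Q_{j-1})\big)+S(\gamma)\Big\}<\infty.
\]
\end{theorem}

The proof is in Section~\ref{sec:deep}.

\begin{remark}
Suppose $L=1$, $N\to\infty$ and $N/d\to0$. Then some input activates all neurons, all $N$ singular values of $W^{(0)}$ are $(1+o(1))\sqrt{2d/N}$, and $\|W^{(1)}\|=(1+o(1))\sqrt N$. Hence $\lip(\Phi)/\sqrt d\to\sqrt2$. Put $\kappa(0):=\sqrt2$ and $\kappa(\infty):=\kappa_1$. Convergence holds along every sequence with $N/d\to\alpha\in[0,\infty]$, so a diagonal argument shows that $\kappa$ is continuous on $[0,\infty]$. Thus shallow networks satisfy
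\[
\lip(\Phi)=\big(\kappa(N/d)+o(1)\big)\sqrt d\quad\text{in probability whenever }d,N\to\infty.
\]
\end{remark}

\begin{remark}
The limits do not change if the first layer has i.i.d.\ centered Gaussian biases of any variance, independent of the weights. Such a network is the restriction of a zero-bias network on $\RR^{d+1}$ to an affine hyperplane, which gives the upper bound. Moreover, $\Phi(tx)/t$ tends to the zero-bias network on $\RR^d$ as $t\to\infty$, which gives the lower bound; compare \cite{DFGSV}.
\end{remark}

\begin{remark}\label{rem:compare}
Theorems 3.1 and 3.2 of \cite{GSTV} place $\lip(\Phi)/\sqrt d$ between $1/(4\sqrt2)$ and an unspecified constant when $L=1$. In \cite{DFGSV}, the ratio is placed between two constant multiples of $\sqrt{\ln(eL)}$ when $N\ge CdL^6\ln(eL)$. Our theorems close these gaps in the limit. The earlier bounds are non-asymptotic, and those of \cite{GSTV} allow more general biases. We do not evaluate the variational problems in closed form, and we do not treat $L\ge2$ with $N/d$ bounded.
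\end{remark}

\subsection{The underlying ground state formula}

Let $\VV_d:=\{\sigma\in\RR^{d\times k}:\sigma^T\sigma=I\}$, with uniform probability measure $\nu_d$. The \emph{overlap} of $\sigma,\sigma'\in\VV_d$ is $\sigma^T\sigma'$. A \emph{pattern} is a random function $U$ on $\VV_d$ of one of the following types, with $u$ or $\xi$ independent of $d$.
\begin{itemize}
\item[(P)] $U(\sigma)=u(a,\sigma^Tw)$, where $(a,w)\in\RR\times\RR^d$ is standard Gaussian, $u$ is measurable, and $|u(a,0)|+\lip(u(a,\cdot))\le C(1+|a|)$.
\item[(G)] $U$ is centered Gaussian with $\EE U(\sigma)U(\sigma')=\xi(\sigma^T\sigma')$, where $\xi(R)=\sum_{p=0}^P\langle B_p,R^{\otimes p}\rangle$ and $B_p\succeq0$.
\end{itemize}
For a finite profile, define its \emph{energy} in the two cases by
\[
\cE(\gamma):=\EE\big[T_{m_0}^{\Delta_0}\cdots T_{m_K}^{\Delta_K}M_\chi u(a,\cdot)\big](0),\qquad
\cE(\gamma):=\frac12\sum_{j=1}^Km_j\big(\xi(Q_j)-\xi(Q_{j-1})\big)+\frac12\langle\nabla\xi(I),\chi\rangle.
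\]

\begin{theorem}\label{thm:gs}
Let $U_1,U_2,\dots$ be independent copies of a pattern, and let $n/d\to\alpha\in(0,\infty)$. Then
\[
\frac1d\max_{\sigma\in\VV_d}\sum_{i=1}^nU_i(\sigma)\longrightarrow\inf_{\gamma\text{ finite}}\{\alpha\,\cE(\gamma)+S(\gamma)\}\quad\text{in }L^1.
\]
\end{theorem}

\section{Technical preliminaries}\label{sec:prelim}

\subsection{The free energy}

A \emph{path} $\pi$ consists of numbers $0=m_0<\dots<m_{K+1}=1$ and matrices $0\preceq Q_0\preceq\dots\preceq Q_{K+1}=I$. We identify it with the function that equals $Q_j$ on $[m_j,m_{j+1})$. Put $\Delta_0=Q_0$, $\Delta_j=Q_j-Q_{j-1}$ and $Z_j=\sum_{i>j}m_i\Delta_i$. For types (P) and (G), respectively, let
\[
\cP(\pi):=\EE\big[T_{m_0}^{\Delta_0}\cdots T_{m_{K+1}}^{\Delta_{K+1}}u(a,\cdot)\big](0),\qquad
\cP(\pi):=\frac12\int_0^1\big(\xi(I)-\xi(\pi(r))\big)\,dr.
\]
We call $\pi$ \emph{nondegenerate} if $Q_K\prec I$, and then set
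\[
\cS(\pi):=\frac12\tr(Z_0^{-1}\Delta_0)+\sum_{j=1}^K\frac1{2m_j}\ln\frac{\det Z_{j-1}}{\det Z_j}+\frac12\ln\det Z_K .
\]
Neither functional changes when the partition is refined.

\begin{theorem}\label{thm:free}
In the setting of Theorem~\ref{thm:gs},
\[
\frac1d\,\EE\ln\int\exp\Big(\sum_{i=1}^nU_i\Big)d\nu_d\longrightarrow\inf_{\pi\text{ nondegenerate}}\{\alpha\cP(\pi)+\cS(\pi)\}.
\]
\end{theorem}

We make two reductions. First, mollifying $u(a,\cdot)$ at scale $\varepsilon$ changes it by at most $C\varepsilon(1+|a|)$, and hence changes both sides by $O(\varepsilon)$. So we assume that $u(a,\cdot)$ is smooth and that each of its derivatives is $O(1+|a|)$.

Second, let $\langle\cdot\rangle$ denote the average under a probability measure independent of $U$. We have $\ln\langle e^U\rangle\ge\langle U\rangle$ and $\EE[\langle e^U\rangle\mid a]\le e^{C(1+a^2)}$. With Markov's inequality, these give
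\begin{equation}\label{eq:addone}
\EE\big(\ln\langle e^U\rangle\big)^2\le C.
\end{equation}
So we may replace $n$ by a Poisson variable of mean $\alpha d$. We write $H_t$ for the sum of a Poisson$(t)$ number of independent patterns. By \eqref{eq:addone} and the Efron--Stein inequality, or its Poisson version, the patterns contribute $O(d)$ to the variance of each log-partition function below.

\subsection{Cascades and overlap arrays}

Given $0<m_1<\dots<m_K<1$, let $(v_\omega)_{\omega\in\NN^K}$ be the weights of the Ruelle probability cascade. We regard $\omega$ as a leaf of a rooted tree. Its ancestor at depth $j$ is $\omega|j$, and $\omega\wedge\omega'$ is the depth of the last common ancestor of two leaves.

We use the following facts from \cite[Section~2.3 and Theorem~4.4]{Pbook}. Attach independent marks to the nodes, identically distributed at each depth and independent of the weights. Let $X_\omega$ be a fixed function of the marks on the way to $\omega$, with $e^{X_\omega}$ integrable given the root mark.
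\begin{itemize}
\item[(C1)] Put $X_K=X_\omega$ and $X_{j-1}=m_j^{-1}\ln\EE_je^{m_jX_j}$, where $\EE_j$ integrates the mark at depth $j$. Given the root mark, $\ln\sum_\omega v_\omega e^{X_\omega}$ has mean $X_0$. Its conditional variance is bounded in terms of the $m_j$ alone.
\item[(C2)] If $\omega,\omega'$ are sampled independently with weights proportional to $v_\omega e^{X_\omega}$, then $\PP(\omega\wedge\omega'=j)=m_{j+1}-m_j$.
\end{itemize}
The variance bound holds because the unnormalized weights $\bar v_\omega$ satisfy $\sum\bar v_\omega e^{X_\omega}\overset{d}{=}e^{X_0}\sum\bar v_\omega$, and $\ln\sum\bar v_\omega$ has finite variance.

An \emph{overlap array} is a random positive semidefinite array $\mathbf R=(R_{ij})_{i,j\ge1}$ of $k\times k$ blocks with $R_{ii}=I$, whose law is invariant under finite permutations of the indices. The overlaps of independent samples from a random measure on $\VV_d$ form such an array. So does the \emph{cascade array} of a path, defined by $R_{ij}=Q_{\omega^i\wedge\omega^j}$ for $i\neq j$, where the $\omega^i$ are sampled from $(v_\omega)$.

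Given $\mathbf R$, generate pattern values $U(1),U(2),\dots$ as if they belonged to configurations with these overlaps. For type (P), this means $U(i)=u(a,y_i)$ with centered Gaussian $y_i$ satisfying $\EE y_iy_j^T=R_{ij}$. The sequence is exchangeable, so $X_M:=M^{-1}\sum_{i\le M}e^{U(i)}$ has an almost sure limit $X$. Define
\[
\cA_U(\mathbf R):=\EE\ln X.
\]
For the array of a random measure this equals $\EE\ln\langle e^U\rangle$. For the cascade array of $\pi$ it equals $\cP(\pi)$, by (C1). We use the same definition for $H_\alpha$ and for the quadratic pattern
\[
U^\eta(\sigma):=-\|\sigma^Tw\|^2/(2\eta),\qquad\eta>0.
\]
The recursion in (C1) is additive over independent patterns, so $\cA_{H_\alpha}=\alpha\cP(\pi)$ on the cascade array of $\pi$.

\begin{lemma}\label{lem:cont}
The functionals $\cA_U$, $\cA_{H_\alpha}$ and $\cA_{U^\eta}$ are bounded, and they are continuous under convergence in law of overlap arrays.
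\end{lemma}

\begin{proof}
Condition on the number of patterns and on their variables $a$. Uniformly over all arrays, $\EE(X_M-X)^2\le C/M$ by exchangeability. As in \eqref{eq:addone}, $\ln X_M$ and $\ln X$ are bounded in $L^2$. Hence $\EE\ln X_M\to\EE\ln X$ uniformly over arrays. Moreover, $\EE\ln X_M$ is the expectation of a bounded continuous function of finitely many overlaps. The conditional value is dominated by $C+C\sum_i(1+a_i^2)$, so the conditioning can be removed.
\end{proof}

Consider the functions $R\mapsto\prod_{i=1}^r\lambda_i^TR^{\circ p}\lambda_i$, where $p,r\ge1$, $\lambda_i\in\mathbb Q^k$, and $R^{\circ p}$ is the entrywise power. Each is a covariance kernel when evaluated on overlaps. Enumerate them as $C_1,C_2,\dots$, after multiplying each by a positive constant that makes it bounded by one and $1$-Lipschitz on $\{\|R\|\le1\}$. An array satisfies the \emph{Ghirlanda--Guerra identities} if
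\begin{equation}\label{eq:GG}
\EE fC_\ell(R_{1,M+1})=\frac1M\,\EE f\;\EE C_\ell(R_{12})+\frac1M\sum_{i=2}^M\EE fC_\ell(R_{1i})
\end{equation}
for all $\ell,M$ and all bounded continuous functions $f$ of $(R_{ij})_{i,j\le M}$.

\begin{proposition}[Panchenko]\label{prop:sync}
Suppose an overlap array satisfies \eqref{eq:GG}. Then there is an increasing function $\pi_*:[0,1)\to\{Q:0\preceq Q\preceq I\}$ such that $R_{12}$ has the law of $\pi_*(r)$ for uniform $r$. Moreover, there are paths $\pi_i\to\pi_*$ in $L^1$ whose cascade arrays converge in law to the given array.
\end{proposition}

This combines two results. By synchronization (\cite[Theorem~3]{Ppotts}, \cite[Theorem~4]{Pvec}), $R_{ij}$ is a deterministic, increasing, Lipschitz function of $\tr R_{ij}$, with positive semidefinite values. The array of traces satisfies the scalar Ghirlanda--Guerra identities. It is therefore the limit of the cascade arrays obtained by discretizing the law of $\tr R_{12}$ within its support \cite[Section~2.4]{Pbook}.

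\subsection{Monotonicity}

\begin{lemma}\label{lem:mono}
For any two paths, $|\cP(\pi')-\cP(\pi)|\le C\int_0^1\|\pi'-\pi\|$. If $\varepsilon\ge0$ and $\int_r^1(\pi'-\pi)\succeq-\varepsilon I$ for all $r$, then $\cP(\pi')\le\cP(\pi)+C\varepsilon$.
\end{lemma}

\begin{proof}
Use a common partition. We claim that the gradient of $\cP$ in the symmetric matrix $Q_j$ is $-\frac12(m_{j+1}-m_j)\Gamma_j$, where $0\preceq\Gamma_0\preceq\dots\preceq\Gamma_K\preceq CI$.

For type (G), $\langle\Gamma_j,B\rangle$ is a sum of terms $\langle B_p,Q_j\otimes\dots\otimes B\otimes\dots\otimes Q_j\rangle$. If $B\succeq0$, these are nonnegative and increase with $Q_j$.

For type (P), let $X_{K+1}=u(a,\cdot)$ and $X_{j-1}=T_{m_j}^{\Delta_j}X_j$. Consider the walk $y_{-1}=0$, $y_j=y_{j-1}+\Delta_j^{1/2}g_j$, with the $j$th Gaussian step reweighted by $\exp(m_j(X_j(y_j)-X_{j-1}(y_{j-1})))$. Differentiating the recursion shows that $\nabla X_j(y_j)$ is a martingale. Hence $\Gamma_j:=\EE\nabla X_j(y_j)\nabla X_j(y_j)^T$ is increasing and bounded. Differentiating again shows that $A_j:=\EE\nabla^2X_j(y_j)$ satisfies $A_j=A_{j+1}+m_{j+1}(\Gamma_{j+1}-\Gamma_j)$. By the heat equation, the gradient of $\cP$ in $\Delta_j$ is $\frac12(A_j+m_j\Gamma_j)$. Subtracting the gradient in $\Delta_{j+1}$ proves the claim.

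With $\Gamma_{-1}=0$, the derivative of $\cP$ along the segment from $\pi$ to $\pi'$ is therefore
\[
-\frac12\sum_{j=0}^K\Big\langle\Gamma_j-\Gamma_{j-1},\int_{m_j}^1(\pi'-\pi)\Big\rangle.
\]
Both assertions follow.
\end{proof}

\subsection{Perturbation}

To enforce \eqref{eq:GG}, we use a version of the perturbation in \cite[Section~3.2]{Pbook}. Put $\zeta=d^{3/8}$ and $h=d^{-1/8}$. Let $g_\ell$ be independent centered Gaussian fields with covariances $C_\ell$. For $x\in[0,4]^\NN$, we add
\[
G_x:=\zeta\sum_{\ell\ge1}4^{-\ell}x_\ell\,g_\ell
\]
to a Hamiltonian independent of these fields. Denote the partition function by $\mathcal Z(x)$ and the Gibbs average by $\langle\cdot\rangle$, and let $\varphi(x)=\EE\ln\mathcal Z(x)$. Gaussian integration by parts gives
\begin{equation}\label{eq:dphi}
|\partial_\ell\varphi(x)|\le2\zeta^216^{-\ell}x_\ell .
\end{equation}
In particular, the perturbation changes $\varphi$ by $O(\zeta^2)=o(d)$. Call $x\in[1,3]^\NN$ \emph{regular} if
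\[
D_\ell(x):=\varphi(x+he_\ell)+\varphi(x-he_\ell)-2\varphi(x)\le d^{9/16}\quad\text{for all }\ell.
\]

\begin{lemma}\label{lem:pert}
A uniform point of $[1,2]^\NN$ is regular with probability at least $1-Cd^{-1/16}$. If $\sup_x\var\ln\mathcal Z(x)\le Cd$, then every limit, as $d\to\infty$, of Gibbs overlap arrays at regular points satisfies \eqref{eq:GG}.
\end{lemma}

\begin{proof}
Convexity gives $D_\ell\ge0$, and \eqref{eq:dphi} gives $\int_1^2D_\ell\,dx_\ell\le C16^{-\ell}\zeta^2h^2=C16^{-\ell}\sqrt d$. Markov's inequality proves the first claim.

For the second, fix $\ell$ and put $t=4^{-\ell}\zeta h$, $\bar g=g_\ell-\EE\langle g_\ell\rangle$ and $Y_\pm=\ln\langle e^{\pm t\bar g}\rangle$. The means of $Y_\pm$ are nonnegative and add up to $D_\ell$. Their variances are $O(d)$. By Jensen's inequality,
\[
t\,\EE\langle|\bar g|\rangle\le\ln2+\EE|Y_+|+\EE|Y_-|\le Cd^{9/16}.
\]
Thus $\EE\langle|\bar g|\rangle=o(\zeta)$. Integrate by parts in $\EE\langle f\bar g\rangle=o(\zeta)$, with $\bar g$ evaluated at the first sample. Dividing by $4^{-\ell}x_\ell\zeta$ yields \eqref{eq:GG} up to $o(1)$.
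\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

Fix a nondegenerate path $\pi$, with $K\ge1$ after refinement. We show that the free energy in Theorem~\ref{thm:free} is at most $\alpha\cP(\pi)+\cS(\pi)+o(1)$. The idea is to add external fields and optimize their strengths, so that the overlaps dominate $\pi$ in the sense of Lemma~\ref{lem:mono}.

Attach independent standard Gaussian matrices $V_{\omega|j}\in\RR^{d\times k}$ to the nodes of the cascade of $\pi$, including the root. For a tuple $E=(E_0,\dots,E_K)$ of positive semidefinite matrices, define
\[
\varphi(t,E,x):=\EE\ln\sum_\omega v_\omega\int\exp\Big(H_t(\sigma)+\sqrt d\sum_{j=0}^K\langle V_{\omega|j}E_j^{1/2},\sigma\rangle+G_x(\sigma,\omega)\Big)d\nu_d(\sigma).
\]
Here $G_x$ is built from the $(k+1)\times(k+1)$ overlap with diagonal blocks $\sigma^T\sigma'$ and $(\omega\wedge\omega')/K$. Each $C_\ell$ is a polynomial in $\omega\wedge\omega'$ whose coefficients are covariance kernels in $\sigma$. So $G_x$ is a sum of independent fields attached to the nodes, and (C1) and (C2) apply. Put
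\[
\mathcal L(E):=\frac d2\sum_{j=0}^K\Big\langle E_j,\ I-\int_{m_j}^1\pi\Big\rangle=\frac d2\sum_{j=0}^K\langle E_j,Z_j+m_jQ_j\rangle,
\]
where the equality is summation by parts. For $0\le t\le\alpha d$, let
\begin{equation}\label{eq:Psi}
\Psi(t):=\max_{E,\ x\in[1,3]^\NN}\Big\{\varphi(t,E,x)-\mathcal L(E)-\zeta^2\sum_\ell2^{-\ell}(x_\ell-2)^2\Big\}.
\end{equation}

We first check that the maximum is attained, and that every maximizer satisfies $\|E_j\|\le C$. We have $\EE\max|H_t|\le Cd$. This follows from the bound on the norm of a Gaussian matrix for type (P), and from Dudley's inequality for type (G). The function $V\mapsto\max_\sigma\langle VE_j^{1/2},\sigma\rangle$ is $\sqrt{\tr E_j}$-Lipschitz and has mean at most $\sqrt{dk\tr E_j}$. So (C1) and Gaussian concentration give
\[
\varphi(t,E,x)\le Cd+d\sum_j\Big(\sqrt{k\tr E_j}+\frac{m_j}2\tr E_j\Big).
\]
Since $Q_K\prec I$, we have $I-\int_{m_j}^1\pi\succeq(m_j+c)I$. The expression in \eqref{eq:Psi} is at least $-Cd$ at $E=0$. We may therefore restrict $E$ to a compact set independent of $d$ and $t$. The maximum exists by continuity, using the product topology for $x$.

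\begin{lemma}\label{lem:initial}
$\Psi(0)\le d\,\cS(\pi)+o(d)$.
\end{lemma}

\begin{proof}
We drop the perturbation at a cost $o(d)$. Let $X\in\RR^{d\times k}$ be standard Gaussian. In its polar decomposition $X=\sigma(X^TX)^{1/2}$, the factor $\sigma$ has law $\nu_d$ and is independent of $X^TX$. The event $\Omega=\{\|X^TX/d-I\|\le d^{-1/4}\}$ has high probability. By rotation invariance, $\EE[(X^TX)^{1/2}\mid\Omega]=c_d\sqrt d\,I$ with $c_d\to1$. For $\Lambda\succ0$ and $Y\in\RR^{d\times k}$ with rows $y_i$,
\[
\EE\exp\Big(\langle Y,X\rangle-\frac12\langle\Lambda-I,X^TX\rangle\Big)=(\det\Lambda)^{-d/2}\exp\sum_{i=1}^dq_\Lambda(y_i).
\]
Restrict the expectation to $\Omega$ and apply Jensen's inequality given $\sigma$. Uniformly over $Y$ and bounded $\Lambda$, this yields
\[
\ln\int e^{c_d\sqrt d\langle Y,\sigma\rangle}d\nu_d\le\frac d2(\tr\Lambda-k-\ln\det\Lambda)+\sum_{i=1}^dq_\Lambda(y_i)+o(d).
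\]
The factor $c_d$ can be absorbed in $E$, which changes $\mathcal L(E)$ by $o(d)$.

Choose $\Lambda_0=Z_0^{-1}$, $\Lambda_j=\Lambda_{j-1}+m_jE_j$ and $\Lambda=\Lambda_K$. By (C1), monotonicity of the recursion, and \eqref{eq:quad}, the quantity $\frac2d(\varphi-\mathcal L)$ at $t=0$ is at most $o(1)$ plus
\begin{equation}\label{eq:onebody}
\tr\Lambda_K-k-\ln\det\Lambda_K+\sum_{j=1}^K\Big(\frac1{m_j}\ln\frac{\det\Lambda_j}{\det\Lambda_{j-1}}-\langle E_j,Z_j+m_jQ_j\rangle\Big).
\end{equation}
The two terms containing $E_0$ have canceled. Let $b_j:=\tr(\Lambda_jZ_j)-k-\ln\det(\Lambda_jZ_j)$, so that $b_j\ge0$ and $b_0=0$. We have
\begin{gather*}
\tr(\Lambda_jZ_j-\Lambda_{j-1}Z_{j-1})=m_j\big(\langle E_j,Z_j\rangle-\langle\Lambda_{j-1},\Delta_j\rangle\big),\\
\sum_{j=1}^K\big(m_j\langle E_j,Q_j\rangle+\langle\Lambda_{j-1},\Delta_j\rangle\big)=\langle\Lambda_K,Q_K\rangle-\langle\Lambda_0,Q_0\rangle.
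\end{gather*}
Since $Z_K=I-Q_K$, these identities turn \eqref{eq:onebody} into
\[
2\cS(\pi)+b_K-\sum_{j=1}^K\frac{b_j-b_{j-1}}{m_j}
=2\cS(\pi)-\sum_{j=1}^K\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)b_j\le2\cS(\pi).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:deriv}
The function $\Psi$ is Lipschitz, and $\Psi'(t)\le\cP(\pi)+o(1)$ uniformly over its points of differentiability in $(0,\alpha d)$.
\end{lemma}

\begin{proof}
Differentiating the Poisson weights gives $\partial_t\varphi=\EE\ln\langle e^U\rangle$, where $U$ is a new pattern. This is bounded, so $\Psi$ is Lipschitz. Where $\Psi'$ exists, it equals $\partial_t\varphi$ at any maximizer $(E,x)$.

Comparing \eqref{eq:dphi} with the derivative of the penalty shows that $|x_\ell-2|\le3/8$ at a maximizer. For large $d$, maximality then gives $D_\ell(x)\le2\cdot2^{-\ell}\zeta^2h^2\le\sqrt d$, so $x$ is regular. The variance hypothesis of Lemma~\ref{lem:pert} follows from the Efron--Stein inequality for three independent groups of variables. The patterns contribute $O(d)$. The Gaussian fields contribute $O(d)$, since their pointwise variance is $O(d)$. The cascade weights contribute $O(1)$, by (C1).

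Adding a positive semidefinite matrix to $E_j$ cannot increase the expression in \eqref{eq:Psi}. By Gaussian integration by parts, this means
\begin{equation}\label{eq:foc}
\EE\big\langle\sigma^T\sigma'\,\one_{\omega\wedge\omega'\ge j}\big\rangle\succeq\int_{m_j}^1\pi,\qquad0\le j\le K,
\end{equation}
for two Gibbs samples. The left side is symmetric because the samples can be exchanged.

Take any sequence of such $t,E,x$ with $d\to\infty$, and pass to a subsequence on which the overlap arrays converge. Apply Lemma~\ref{lem:pert} and Proposition~\ref{prop:sync} with $k+1$ in place of $k$. The resulting increasing function is block diagonal. By (C2), its last entry equals $j/K$ almost everywhere on $[m_j,m_{j+1})$. Denote its $k\times k$ block by $\pi_*$. Then \eqref{eq:foc} says that
\[
\int_r^1(\pi_*-\pi)\succeq0\quad\text{for }r\in\{m_0,\dots,m_{K+1}\}.
\]
Between consecutive $m_j$, the function $\pi$ is constant and $\pi_*$ increases, so this integral is concave in $r$. The inequality therefore holds for all $r$.

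Let $\pi_i$ be the $k\times k$ blocks of the approximating paths. By Lemma~\ref{lem:cont}, $\Psi'(t)$ tends to $\lim_i\cP(\pi_i)$ along the subsequence. By Lemma~\ref{lem:mono}, this limit is at most $\cP(\pi)$.
\end{proof}

Taking $E=0$ and $x_\ell=2$ in \eqref{eq:Psi}, we conclude that
\[
\EE\ln\int e^{H_{\alpha d}}d\nu_d\le\Psi(\alpha d)+o(d)\le d\big(\cS(\pi)+\alpha\cP(\pi)\big)+o(d).
\]
This is the upper bound in Theorem~\ref{thm:free}.

\section{Proof of the lower bound}\label{sec:lower}

We increase the dimension one step at a time. By rotation invariance, removing a dimension has nearly the same effect as adding the quadratic pattern $U^\eta$ with small $\eta$. This is how the entropy term arises.

Keep $\zeta=d^{3/8}$ fixed. For $p\le d$, define
\[
\varphi_p(t):=\EE\ln\int_{\VV_p}e^{H_t+G_x}d\nu_p ,
\]
where $G_x$ is now built from the overlap $\sigma^T\sigma'$ alone.

\begin{lemma}\label{lem:slice}
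Fix $\eta\in(0,1)$. Uniformly over $d^{3/4}\le p\le d$, $t\le\alpha p$ and $x\in[1,2]^\NN$,
\[
\varphi_p(t)-\varphi_{p-1}(t)\ge-\cA_{U^\eta}(\mathbf R)+\frac k2\ln\frac\eta{1+\eta}-C\eta-o(1).
\]
Here $\mathbf R$ is the Gibbs overlap array belonging to $\varphi_p(t)$, and $C$ does not depend on $\eta$.
\end{lemma}

\begin{proof}
Let $b=\sigma^Te_p\in\RR^k$. Under $\nu_p$ and given $b$, the first $p-1$ rows of $\sigma$ have the form $\tilde\sigma B$, where $\tilde\sigma\sim\nu_{p-1}$ and $B=(I-bb^T)^{1/2}$. Let $\mathcal Z_b$ be the partition function for this conditional law.

An overlap $R$ in $\VV_{p-1}$ becomes $BRB+bb^T$ on this slice. The change is $O(\|b\|^2)$, and it vanishes for $R=I$. Interpolate between the corresponding Gaussian fields, namely the perturbation together with the vectors $\sigma^Tw_i$ for type (P), or with the $U_i$ for type (G). Integration by parts gives
\[
|\EE\ln\mathcal Z_b-\varphi_{p-1}(t)|\le C(t+\zeta^2)\|b\|^2\le Cp\|b\|^2.
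\]
Let $f(b)=\exp(-p\|b\|^2/(2\eta))$. Jensen's inequality for the law of $b$ reweighted by $f$ yields
\[
\varphi_p(t)+\EE\ln\langle f(b)\rangle\ge\ln\int f\,d\nu_p+\varphi_{p-1}(t)-C\,\frac{\int p\|b\|^2f\,d\nu_p}{\int f\,d\nu_p}.
\]
Under $\nu_p$, the vector $\sqrt p\,b$ converges in law to a standard Gaussian. So $\int f\,d\nu_p\to(\eta/(1+\eta))^{k/2}$, and the last quotient tends to $k\eta/(1+\eta)$.

The law of the Hamiltonian is rotation invariant. In $\EE\ln\langle f(b)\rangle$ we may therefore replace $e_p$ by $w/\|w\|$, where $w$ is an independent standard Gaussian vector. The result is $\EE\ln\langle e^{\lambda U^\eta}\rangle$ with $\lambda=p/\|w\|^2$. The function $\lambda\mapsto-\ln\langle e^{\lambda U^\eta}\rangle$ is concave and increasing, and it vanishes at zero. Replacing $\lambda$ by $1$ thus costs at most $\EE[|\lambda-1|\langle-U^\eta\rangle]=o(1)$.
\end{proof}

Apply the lemma with $t=\alpha(p-1)$. Since $\varphi_p(\alpha p)-\varphi_p(t)=\cA_{H_\alpha}(\mathbf R)$, we obtain
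\begin{equation}\label{eq:incr}
\varphi_p(\alpha p)-\varphi_{p-1}(\alpha(p-1))\ge\mathcal B(\mathbf R)-C\eta-o(1),\qquad
\mathcal B:=\cA_{H_\alpha}-\cA_{U^\eta}+\frac k2\ln\frac\eta{1+\eta}.
\end{equation}
On the cascade array of a path $\pi$, (C1) and \eqref{eq:quad} give
\[
-\cA_{U^\eta}=\frac12\tr\big((Z_0+\eta I)^{-1}\Delta_0\big)+\sum_{j=1}^{K+1}\frac1{2m_j}\ln\frac{\det(Z_{j-1}+\eta I)}{\det(Z_j+\eta I)},\qquad Z_{K+1}=0.
\]
The path $\pi_\eta:=\pi/(1+\eta)$ is nondegenerate, and for $j\le K$ its matrices $Z_j$ are $(Z_j+\eta I)/(1+\eta)$. Hence $\mathcal B=\alpha\cP(\pi)+\cS(\pi_\eta)$ on this array. Let $f_*$ be the infimum in Theorem~\ref{thm:free}. By Lemma~\ref{lem:mono}, $\mathcal B\ge f_*-C\eta$ on all cascade arrays. By Lemma~\ref{lem:cont} and Proposition~\ref{prop:sync}, the same holds for all arrays satisfying \eqref{eq:GG}.

Lemma~\ref{lem:pert} and a subsequence argument now show that the left side of \eqref{eq:incr} is at least $f_*-C\eta-o(1)$, uniformly over $p$ and over the points $x$ that are regular for $\varphi_p(\alpha(p-1))$. For all other $x$ it is bounded below by a constant depending on $\eta$. Average over $x\in[1,2]^\NN$ and sum over $p_0<p\le d$, where $p_0=\lceil d^{3/4}\rceil$. Jensen's inequality gives $\varphi_{p_0}(\alpha p_0)\ge-Cp_0$, and the perturbation contributes $o(d)$. Therefore
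\[
\liminf_{d\to\infty}\frac1d\,\EE\ln\int e^{H_{\alpha d}}d\nu_d\ge f_*-C\eta.
\]
Letting $\eta\to0$ completes the proof of Theorem~\ref{thm:free}.\qed

\section{From the free energy to the Lipschitz constant}\label{sec:lip}

\subsection{Zero temperature}

Let $f(\beta)$ be the infimum in Theorem~\ref{thm:free} for the pattern $\beta U$, and let $\cP_\beta$ be the corresponding functional. Write $\cE^\circ(\gamma)$ for the energy with the operator $M_\chi$, or the term $\frac12\langle\nabla\xi(I),\chi\rangle$, omitted.

\begin{lemma}\label{lem:profile}
For $\beta\ge2$ and $\varepsilon\in(0,1)$, there is a finite profile $\gamma$ with largest level $m_j$ equal to $\beta$ and with $\chi=\varepsilon I$ such that
\[
\alpha\cE^\circ(\gamma)+S(\gamma)\le\frac{f(\beta)+C\ln(\beta/\varepsilon)}{\beta}.
\]
\end{lemma}

\begin{proof}
Choose a nondegenerate path with $\alpha\cP_\beta(\pi)+\cS(\pi)\le f(\beta)+1$. The zero path shows that $f(\beta)\le C\beta^2$, and Jensen's inequality gives $\cP_\beta\ge-C\beta$. Hence $\cS(\pi)\le C\beta^2$. Put $r_j=\ln(\det Z_{j-1}/\det Z_j)$. Concavity of $\ln\det$ gives $r_j\ge m_j\tr(Z_0^{-1}\Delta_j)$, so
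\begin{equation}\label{eq:Sform}
2\cS(\pi)=\tr(Z_0^{-1}\Delta_0)+\sum_{j=1}^K\Big(\frac1{m_j}-1\Big)r_j+\ln\det Z_0\ge\tr Z_0^{-1}-k+\ln\det Z_0.
\end{equation}
It follows that $Z_0\succeq c\beta^{-2}I$.

Let $\gamma$ have levels $\beta m_j$ and increments $\Delta_j$ for $j\le K+1$, and let $\chi=\varepsilon I$. Then $\cE^\circ(\gamma)=\cP_\beta(\pi)/\beta$. The quantity $2\beta S(\gamma)$ is obtained from the middle expression in \eqref{eq:Sform} by two changes. In the trace and in the $r_j$, each $Z_j$ is replaced by $Z_j+\varepsilon I/\beta$, which can only decrease these terms. The last term is replaced by $\ln\det(I+\beta Z_0/\varepsilon)$, which increases it by at most $C\ln(\beta/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
Let $H=\sum_{i\le n}U_i$. The expected maximal oscillation of $H$ over pairs at Frobenius distance at most $\delta<1$ is at most $C\sqrt\delta\,d$. This follows from the Lipschitz condition and the norm of a Gaussian matrix for type (P), and from Dudley's inequality for type (G). By homogeneity and a covering argument, each ball of radius $\delta$ in $\VV_d$ has measure at least $(c\delta)^{kd}$. Thus the nonnegative variable
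\[
\max H-\frac1\beta\ln\int e^{\beta H}d\nu_d
\]
has mean at most $Cd(\sqrt\delta+\beta^{-1}\ln(C/\delta))$. For fixed $\beta$, the logarithm has variance $O(d)$. Theorem~\ref{thm:free} therefore shows that $\max H/d$ converges in $L^1$ to $\lim_{\beta\to\infty}f(\beta)/\beta$.

By \eqref{eq:ops}, $\cE\le\cE^\circ+C\|\chi\|$. Lemma~\ref{lem:profile} with $\varepsilon=1/\beta$ shows that the limit is at least the claimed infimum.

Conversely, fix a finite profile. For large $\beta$, put $B=(I-\chi/\beta)^{1/2}$. Let $\pi_\beta$ have levels $m_0/\beta,\dots,m_K/\beta,1$ and increments $B\Delta_0B,\dots,B\Delta_KB,\chi/\beta$. Substitution gives $\cS(\pi_\beta)/\beta\to S(\gamma)$. For type (G), it also gives $\cP_\beta(\pi_\beta)/\beta\to\cE(\gamma)$. For type (P), the innermost operator in $\cP_\beta(\pi_\beta)/\beta$ is $T_\beta^{\chi/\beta}$. Bounding $u(y+v)$ by $M_{\chi/(1-\varepsilon)}u(y)+(1-\varepsilon)q_\chi(v)$, we find for $\varepsilon\in(0,\frac12)$ that
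\[
T_\beta^{\chi/\beta}u\le M_{\chi/(1-\varepsilon)}u+\frac k{2\beta}\ln\frac1\varepsilon\le M_\chi u+C\varepsilon(1+a^2)+\frac k{2\beta}\ln\frac1\varepsilon .
\]
The second step uses $M_{\chi+\chi'}=M_\chi M_{\chi'}$ and \eqref{eq:ops}. Letting $\beta\to\infty$ and then $\varepsilon\to0$ gives $\limsup\cP_\beta(\pi_\beta)/\beta\le\cE(\gamma)$.
\end{proof}

\subsection{The shallow case}\label{sec:shallow}

From now on $k=2$. Write $a=(W^{(1)})^T$, and let $W=\sqrt{N/2}\,W^{(0)}$ have rows $w_i$. Then $\lip(\Phi)=\sqrt{2/N}\,X$, where
\[
X:=\sup\Big\{\sum_{i=1}^Na_i\one_{\langle w_i,x\rangle>0}\langle w_i,z\rangle:\ \|z\|=1,\ \langle w_i,x\rangle\ne0\text{ for all }i\Big\}.
\]
For unit $x$, we can write $z=x\cos\theta+x'\sin\theta$ with $\sigma=(x,x')\in\VV_d$. The sum is then $\sum_iu_\theta(a_i,\sigma^Tw_i)$. Since $u_\theta$ is discontinuous, we introduce for $M\ge2$
\[
u_{\theta,M}(a,y):=\sup_{y'}\big\{u_\theta(a,y')-M|a|\,\|y-y'\|\big\},\qquad
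X_M:=\max_{\theta,\sigma}\sum_iu_{\theta,M}(a_i,\sigma^Tw_i)\ge X.
\]
The function $u_{\theta,M}$ defines a pattern of type (P). Because $|u_\theta(a,y)|\le|a|\|y\|$, the supremum may be restricted to $\|y'-y\|\le2\|y\|/(M-1)$.

It is not immediate that $X_M$ is close to $X$, since up to $d-1$ neurons can sit on their discontinuity at once. The next lemma shows that nearly all of these neurons can be switched independently.

\begin{lemma}\label{lem:disc}
For every $\varepsilon\in(0,\frac12)$ and all sufficiently large fixed $M$, we have $X_M\le X+C\varepsilon^{1/4}d$ with high probability.
\end{lemma}

\begin{proof}
For a standard Gaussian $p\times q$ matrix with $p\ge q$, the smallest singular value is below $(p-q+1)/(et\sqrt p)$ with probability at most $t^{-(p-q+1)}$ \cite[Proposition~A.3]{HMT}. Take a union bound over the $2^N$ sets of rows. We obtain $b=b(\varepsilon,\alpha)\in(0,1)$ such that, with high probability, every submatrix of $r$ rows of $W$ with $|r-d|\ge\varepsilon d$ has all its $\min\{r,d\}$ singular values at least $b\sqrt d$. We may also assume $\|W\|\le C\sqrt d$ and $\sum a_i^4\le Cd$.

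Fix $\theta$ and $\sigma=(x,x')$, and put $y_i=\sigma^Tw_i$. Choose near-maximizers $y_i'$ with nonzero first coordinates $y'_{i1}$ such that
\[
\sum_iu_{\theta,M}(a_i,y_i)\le1+\sum_iu_\theta(a_i,y_i'),\qquad\sum_i\|y_i'-y_i\|^2\le Cd/M^2.
\]
The set $J=\{i:|\langle w_i,x\rangle|\le b/2\}$ has fewer than $(1+\varepsilon)d$ elements.Otherwise, $\lceil(1+\varepsilon)d\rceil$ of its rows would violate the singular value bound. Remove at most $3\varepsilon d$ elements to obtain $J'\subseteq J$ with $|J'|\le(1-\varepsilon)d$. The singular value bound provides a vector $v$ with $\|v\|\le C/(bM)$ and $\langle w_i,x+v\rangle=y_{i1}'$ for all $i\in J'$.

For $i\notin J$, the numbers $\langle w_i,x+v\rangle$ and $y'_{i1}$ have the same nonzero sign unless $|\langle w_i,v\rangle|\ge b/2$ or $\|y_i'-y_i\|\ge b/2$. There are at most $Cd/(b^4M^2)\le\varepsilon d$ such indices when $M$ is large. After a small perturbation of $x+v$, we have an input with no vanishing pre-activation whose signs agree with those of the $y'_{i1}$ outside a set $B$ of size at most $4\varepsilon d$. By the Cauchy--Schwarz inequality,
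\[
\sum_iu_\theta(a_i,y_i')\le X+\Big(\sum_{i\in B}a_i^2\Big)^{1/2}\|W\|+\frac{C\|a\|\sqrt d}{M}\le X+C\varepsilon^{1/4}d+\frac{Cd}M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Let $g_M(\theta)$ be the infimum in Theorem~\ref{thm:gs} for $u_{\theta,M}$, and let $g(\theta)$ be the same expression for $u_\theta$. We have $|u_{\theta,M}-u_{\theta',M}|\le3|a|\|y\||\theta-\theta'|$. Thus the maximum over $\sigma$, divided by $d$, is $C$-Lipschitz in $\theta$ with high probability, with $C$ independent of $M$. By Theorem~\ref{thm:gs} and a finite net of angles, the functions $g_M$ are $C$-Lipschitz, and $X_M/d\to\max_\theta g_M(\theta)$ in probability.

For fixed $\chi$, the function $M_\chi u_{\theta,M}$ decreases pointwise to $M_\chi u_\theta$ as $M\to\infty$. Indeed, for $a\ne0$, near-maximizers in the two nested suprema stay bounded, and their distance is $O(1/M)$. By \eqref{eq:ops} and dominated convergence, the energy of each finite profile decreases to its value for $u_\theta$. Infima commute with decreasing limits, so $g_M\downarrow g$. The convergence is uniform by the common Lipschitz bound. Lemma~\ref{lem:disc} now gives $X/d\to\max_\theta g(\theta)$ in probability.
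\end{proof}

\subsection{The deep case}\label{sec:deep}

Constants may now depend on $L$. Given the hidden layers, the gradient of $\Phi$ is a Gaussian field. We identify its limiting covariance, show that the suprema are close, and then apply Theorem~\ref{thm:gs}.

For unit vectors $x,z$, put $h^0=x$ and $v^0=z$, and define
\[
h^{\ell+1}=D^{(\ell)}W^{(\ell)}h^\ell,\qquad v^{\ell+1}=D^{(\ell)}W^{(\ell)}v^\ell,\qquad D^{(\ell)}=\operatorname{diag}\big(\one_{W^{(\ell)}h^\ell>0}\big).
\]
Given a second pair $(\tilde x,\tilde z)$, let $\Sigma^\ell$ be the Gram matrix of $(h^\ell,v^\ell,\tilde h^\ell,\tilde v^\ell)$. The conditional mean of $\Sigma^{\ell+1}$ is $\cK(\Sigma^\ell)$, where
\[
\cK(\Sigma):=2\,\EE_{g\sim\mathcal N(0,\Sigma)}\,\phi(g)\phi(g)^T,\qquad
\phi(g):=(g_1\one_{g_1>0},\,g_2\one_{g_1>0},\,g_3\one_{g_3>0},\,g_4\one_{g_3>0})^T.
\]
By symmetry, $\cK$ preserves the diagonal. It is H\"older continuous with exponent $1/4$ on the positive semidefinite matrices with diagonal entries in $[\frac12,2]$. To see this, couple the Gaussians through $\Sigma^{1/2}$ and $\Sigma'^{1/2}$. Their $L^4$ distance and the probability of a change of sign are both $O(\|\Sigma-\Sigma'\|^{1/2})$, so the claim follows by Cauchy--Schwarz. Consequently, the iterate $\cK^L$ is H\"older continuous there with exponent $\tau=4^{-L}$.

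\begin{lemma}\label{lem:kernel}
With high probability, $\|\Sigma^L-\cK^L(\Sigma^0)\|\le(d/N)^c$ simultaneously for all unit vectors $x,z,\tilde x,\tilde z$.
\end{lemma}

\begin{proof}
Condition on the first $\ell$ layers. By \cite[Lemma~5.7]{GSTV}, they have at most $(eN/(d+1))^{L(d+1)}$ activation patterns. For a fixed pair of activation patterns, the four vectors lie in a fixed subspace of dimension at most $2d$. Put $t=C_1d\ln(eN/d)$, with $C_1$ large enough for a union bound over these subspaces. Note that $t/N\to0$.

Fix one subspace, and consider vectors in it of norm at most two. Each entry of $\Sigma^{\ell+1}$ is twice the average, over $N$ independent standard Gaussian vectors $w$, of a function
\[
\one_{\langle w,h\rangle>0}\,\one_{\langle w,h'\rangle>0}\,\langle w,v\rangle\langle w,v'\rangle .
\]
Clip these functions, and the functions $\langle w,v\rangle^2$, to $[-B,B]$, where $B\ge1$. Their subgraphs are described by a bounded number of polynomial inequalities of degree at most two in $O(d)$ parameters. They therefore have VC-dimension $O(d)$ \cite[Theorem~8.3]{AB}. By the standard bound for VC classes \cite[Theorems~2.6.7 and 2.14.1]{VW} and McDiarmid's inequality, all clipped averages are within $CB\sqrt{t/N}$ of their means, except with probability $Ce^{-t}$.

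With the same probability, the averages of $\langle w,v\rangle^2$ are within $C\sqrt{t/N}$ of their means, by the usual bounds on Gaussian singular values. Subtracting shows that the averages of $(\langle w,v\rangle^2-B)_+$ are at most $C/B+CB\sqrt{t/N}$. This also bounds the clipping errors. Taking $B=(N/t)^{1/4}$ gives
\[
\|\Sigma^{\ell+1}-\cK(\Sigma^\ell)\|\le C(t/N)^{1/4}.
\]
Induction over $\ell$, using the H\"older bound, keeps the diagonals in $[\frac12,2]$ and proves the lemma.
\end{proof}

Next we compute the entry $\cK^L(\Sigma^0)_{24}$. For an isonormal Gaussian process $g$ on a Hilbert space, the map $h\mapsto\sqrt2\relu(g(h))$ into $L^2$ is Lipschitz. At $h\ne0$ it has directional derivatives $v\mapsto\sqrt2\,\one_{g(h)>0}\,g(v)$. Compose $L$ such maps. By the arc-cosine formula \cite{ChoSaul}, the images of $x$ and $\tilde x$ have inner product
\[
\|x\|\|\tilde x\|\,\varrho_L\Big(\frac{\langle x,\tilde x\rangle}{\|x\|\|\tilde x\|}\Big).
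\]
By the chain rule, $\cK^L(\Sigma^0)_{24}$ is the mixed derivative of this expression in the directions $z$ and $\tilde z$, whenever $x\ne\pm\tilde x$.

The function $\varrho$ has nonnegative Taylor coefficients, and $\varrho(1)=\varrho'(1)=1$. Thus $\varrho_L(q)=\sum_pc_pq^p$ with $c_p\ge0$ and $\sum c_p=\sum pc_p=1$. For $\sigma=(x,x')\in\VV_d$ and $z=x\cos\theta+x'\sin\theta$, define
\begin{equation}\label{eq:Y}
Y(x,z):=\sum_{p\ge0}\sqrt{c_p}\,\Big\langle g_p,\ \cos\theta\,x^{\otimes p}+\sin\theta\sum_{i=1}^px^{\otimes(i-1)}\otimes x'\otimes x^{\otimes(p-i)}\Big\rangle,
\end{equation}
where the $g_p$ are independent standard Gaussian tensors. The $p$th term has variance $c_p(\cos^2\theta+p\sin^2\theta)$, so the covariance series converges uniformly. Termwise differentiation shows that $Y$ has covariance $\cK^L(\Sigma^0)_{24}$, first for $x\ne\pm\tilde x$ and then everywhere by continuity.

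For fixed $\theta$, this covariance is $\xi_{L,\theta}(\sigma^T\tilde\sigma)$ from \eqref{eq:xi}. In particular, $\xi_{L,\theta}$ is $\tau$-H\"older. Each partial sum of \eqref{eq:Y} is a pattern of type (G), with matrices $B_p$ of rank at most one.

We will use Dudley's inequality in the following form \cite[Corollary~2.2.8]{VW}. Suppose the canonical metric of a Gaussian process has $\varepsilon$-covering numbers at most $(C/\varepsilon)^{Cd}$ for all $\varepsilon<1$. Then its maximal increment over pairs at canonical distance at most $\varepsilon$ has mean at most
\begin{equation}\label{eq:dudley}
C\varepsilon\sqrt{d\ln(C/\varepsilon)}.
\end{equation}
By H\"older continuity, this applies to $Y$. In particular, $\EE\max|Y|\le C\sqrt d$.

\begin{lemma}\label{lem:univ}
$(\lip(\Phi)-\EE\max Y)/\sqrt d\to0$ in probability.
\end{lemma}

\begin{proof}
Condition on hidden layers for which Lemma~\ref{lem:kernel} holds and $\prod_{\ell<L}\|W^{(\ell)}\|\le C$. This event has high probability. The inputs with a given activation pattern form a convex set, so the activation pattern is locally constant on a cone $\mathcal O$ of full measure. By \cite[Proposition~4.2]{GSTV},
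\[
\lip(\Phi)=\sup\big\{W^{(L)}v^L(x,z):\ x\in\mathcal O,\ \|x\|=\|z\|=1\big\}.
\]
The squared canonical metric of this Gaussian process differs from that of $Y$ by at most $\delta:=4(d/N)^c$. Its $\varepsilon$-covering numbers are therefore at most $(C/\varepsilon)^{Cd}$ when $\varepsilon\ge2\sqrt\delta$. For smaller $\varepsilon$, \cite[Lemma~5.8]{GSTV} bounds them by $(C/\varepsilon)^d(eN/(d+1))^{L(d+1)}$. This is again at most $(C/\varepsilon)^{Cd}$, because $N/d\le(C/\varepsilon)^C$ in that range.

Fix $\varepsilon>0$. Since $\mathcal O$ is dense, the index set of $Y$ has a canonical $\varepsilon$-net of size at most $(C/\varepsilon)^{Cd}$ with all inputs in $\mathcal O$. For large $d$, restricting either process to this net changes its expected supremum by at most \eqref{eq:dudley}. On a set of $r$ points, the expected maxima of two centered Gaussian processes whose squared metrics differ by at most $\delta$ are within $\sqrt{\delta\ln r}$ of each other \cite{Cha}. On our net this is $o(\sqrt d)$. Finally, the conditional variance of $\lip(\Phi)$ is at most two, by the Gaussian Poincar\'e inequality. Let $\varepsilon\to0$.
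\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Fix $\theta$, write $\xi=\xi_{L,\theta}$, and let $Y_\theta$ be the field \eqref{eq:Y} on $\VV_d$. Let $g(\theta)$ be the infimum in the theorem. We claim that
\begin{equation}\label{eq:claim}
\EE\max Y_\theta/\sqrt d\longrightarrow g(\theta).
\end{equation}
The sum of $d$ independent copies of $Y_\theta$ has the law of $\sqrt d\,Y_\theta$, so we use the preceding results with $\alpha=1$. Let $\xi^P$ be the covariance of the terms $p\le P$ in \eqref{eq:Y}.

\emph{Upper bound.} Given an infinite profile $\gamma$, define a finite profile $\gamma_K$ as follows. Keep the indices up to $K$, add $I-Q_K$ to $\Delta_0$, and set $\chi=Z_K$. The matrices $Z_0,\dots,Z_K$ do not change, so $S(\gamma_K)\to S(\gamma)$. Since $\xi^P$ is a polynomial and $\sum m_j\Delta_j$ converges, the energy of $\gamma_K$ for $\xi^P$ tends to
\[
\frac12\sum_{j\ge1}m_j\big(\xi^P(Q_j)-\xi^P(Q_{j-1})\big)\le\frac12\sum_{j\ge1}m_j\big(\xi(Q_j)-\xi(Q_{j-1})\big).
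\]
The inequality holds because each $\langle B_p,Q^{\otimes p}\rangle$ increases with $Q\succeq0$. By Theorem~\ref{thm:gs}, the normalized expected maximum of the truncated field has limit at most $g(\theta)$.

The remaining terms $p>P$ form a field whose canonical metric is bounded by that of $Y$, and whose variance tends to zero as $P\to\infty$. By \eqref{eq:dudley}, their contribution to $\EE\max Y_\theta/\sqrt d$ tends to zero uniformly in $d$. This proves the upper bound in \eqref{eq:claim}.

\emph{Lower bound.} Theorem~\ref{thm:free} extends to the covariance $\beta^2\xi$. Indeed, replacing $\xi$ by $\xi^P$ changes each side by at most $\beta^2\sup|\xi-\xi^P|$, by Gaussian interpolation on the left. Hence $f(\beta)/\beta\le\liminf\EE\max Y_\theta/\sqrt d$. Lemma~\ref{lem:profile} holds for $\xi$ with the same proof.

For large $\beta$, put $b=4^{1/\tau}$ and $\delta=\beta^{-2/\tau}$, and define $\varepsilon$ by
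\[
(1-\delta)\varepsilon=\sum_{i\ge1}2^i\beta\,\delta(b-1)b^{-i}.
\]
Then $\varepsilon$ has order $\beta\delta$. Take the finite profile given by Lemma~\ref{lem:profile}. Multiply its increments by $1-\delta$, replace $\chi$ by zero, and append levels $2^i\beta$ with increments $\delta(b-1)b^{-i}I$ for $i\ge1$. The result is an infinite profile.

The old matrices $Z_j$ are multiplied by $1-\delta$, so the old entropy terms do not change. The new terms add up to $\ln(b/2)/\beta$. To compare the energies, write them as $\frac12\sum_j(m_{j+1}-m_j)(\xi(I)-\xi(Q_j))$. By H\"older continuity, the new energy exceeds $\cE^\circ$ by at most
\[
C\beta\delta^\tau+C\sum_{i\ge0}2^i\beta(\delta b^{-i})^\tau\le C/\beta.
\]
Thus $g(\theta)\le(f(\beta)+C\ln\beta)/\beta$. Letting $\beta\to\infty$ proves \eqref{eq:claim}.

Finally, $Y_\theta=\cos\theta\,Y_0+\sin\theta\,Y_{\pi/2}$. So $\theta\mapsto\max Y_\theta$ has a Lipschitz constant of mean $O(\sqrt d)$, and $g$ is Lipschitz. Each $\max Y_\theta$ has variance at most one. A finite net of angles now gives $\EE\max Y/\sqrt d\to\max_\theta g(\theta)=\kappa_L$. Lemma~\ref{lem:univ} completes the proof.
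\end{proof}

\end{document}
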